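# Efficiency by Overfitting in One-Step Partially Linear Instrumental Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-step kernel estimators of instrumental regressions have one penalty $\lambda$ and no first stage. In overidentified models they are generally inefficient when $n\lambda\to\infty$. We show that this loss is not intrinsic. As $\lambda$ crosses a threshold of smaller order than $1/n$, the overfitted part of the estimator starts to act as a first-stage regression. Linear functionals remain root-$n$ normal and become equivalent to those of weighted nonparametric two-stage least squares. With Sobolev kernels, this yields an efficient estimator of the average marginal effect when the instruments act through an unknown index. With rougher kernels, the weight is constant in general designs. The Bayesian bootstrap is consistent on both sides of the threshold and generally inconsistent at it.

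## 1 Introduction

Consider the model
$$Y=h_0(Z)+X^T\beta_0+\varepsilon,\qquad \mathrm E\{\varepsilon\mid V\}=0,\qquad V:=(W,X),$$
with a scalar endogenous treatment $Z$, covariates $X\in\mathbb R^p$ ($p\ge0$), and a vector of instruments $W$. Girard and Lapenta (2026), henceforth GL, study the estimator
$$(\widehat\beta,\widehat h)=\operatorname*{arg\,min}_{\beta\in\mathbb R^p,\,h\in\mathcal H}\int\big|\mathrm E_n\{[Y-X^T\beta-h(Z)]e^{\mathbf i\omega^TV}\}\big|^2d\mu(\omega)+\lambda\|h\|_{\mathcal H}^2. \tag{1}$$
Here $\mathcal H$ is a reproducing kernel Hilbert space (RKHS) with kernel $K$, and $\mu$ is a symmetric probability measure with full support. They estimate the average marginal effect (AME) $\theta_0=\mathrm E\,h_0'(Z)$ by $\widehat\theta=\mathrm E_n\widehat h'(Z)$.

Criterion (1) has no first stage and no estimated weighting operator. When the model is overidentified, as it typically is once a covariate is present, the asymptotic variance depends on the arbitrary measure $\mu$. It can exceed the efficiency bound by any factor. We ask whether this is a cost of having only one step, or only a feature of the range $n\lambda\to\infty$ in which the estimator has been studied.

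It is a feature of that range. We define an index $t_n$ of overfitting, which increases as $\lambda$ falls and still tends to zero at $\lambda=1/n$. Our main result is that linear functionals of (1) behave like those of a two-step estimator whose first stage is a kernel ridge regression with penalty $1/t_n$. There are three regimes.

| Regime | Asymptotic instrument $q(V)$ minimizes | Bayesian bootstrap |
|---|---|---|
| $t_n\to0$ | an RKHS norm set by $\mu$, as in GL | consistent |
| $t_n\to t\in(0,\infty)$ | that squared norm plus $t\,\mathrm E\{wq^2\}$ | generally inconsistent |
| $t_n\to\infty$ | $\mathrm E\{wq^2\}$, as in weighted two-stage least squares | consistent |

The weight $w$ depends on the kernels and the design. For Sobolev kernels we locate the third regime under a link condition and give a data-driven penalty that reaches it. We also show that, for any $\mu$ and any degree of ill-posedness, a sufficiently rough fixed kernel gives $w=1$. Under homoskedasticity and a regularity condition on the optimal instrument, the unmodified $\widehat\beta$ is then efficient. No source condition is imposed on $h_0$.

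With Sobolev kernels, the derivative of $\widehat h$ diverges whenever the gain occurs. We therefore estimate the AME by applying $\widehat\theta$ to out-of-fold fitted values, which adds no tuning parameter.

**Related literature.** The closest works are GL, Beyhum, Lapenta and Lavergne (2023), and Zhang et al. (2023). The main theorems of the first two require $n\lambda\to\infty$, and the third discusses the efficiency loss caused by the instrument kernel. Known remedies add a step or a smoothing parameter. They include a regularized inverse covariance operator (Carrasco and Florens, 2000; Bennett and Kallus, 2023), a Newton step (Domínguez and Lobato, 2004; Li, Lu and Song, 2026), and a vanishing bandwidth (Lavergne and Patilea, 2013). Efficient AME estimators with several tuning parameters appear in Ai and Chen (2012) and Chen, Chen and Tamer (2023). To our knowledge, it has not been shown that lowering the penalty of a one-step estimator can by itself remove the inefficiency.

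That many weak directions can act as a ridge penalty is known from benign overfitting (Bartlett et al., 2020; Liang and Rakhlin, 2020; Kobak, Lomond and Sanchez, 2020). Here they generate a GMM weighting operator. Our expansion is analogous to the deterministic equivalents of Hachem, Loubaton and Najim (2007), although it uses only moment bounds. Bootstrap failure through second-order terms also occurs in Cattaneo, Crump and Jansson (2014).

**Organization of the paper.** Section 2 defines the index of overfitting, and Section 3 derives the three regimes. Section 4 treats the AME and the bootstrap. Section 5 covers the choice of kernel and penalty, Section 6 gives an explicit design, and Section 7 concludes. The Appendix contains the proofs.

## 2 The estimator

### 2.1 Estimation setup

Let $\mathcal F_\mu$ be the characteristic function of $\mu$. Let $\mathcal G$ be the real RKHS on the support of $V$ with kernel $\mathcal F_\mu(v-v')$. The element $\phi:=\mathcal F_\mu(\cdot-V)$ of $\mathcal G$ has norm one and satisfies $\langle q,\phi\rangle=q(V)$.

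On $\mathbb R^p\times\mathcal H$, write
$$\eta=(\beta,h),\qquad k=(X,K(\cdot,Z)),\qquad J\eta=(0,h),\qquad T\eta=\mathrm E\{\langle k,\eta\rangle\phi\}.$$
Then $\langle k,\eta\rangle=X^T\beta+h(Z)$ and $T^*q=\mathrm E\{q(V)k\}$. Unlike GL, we do not profile $\beta$ out of $T$. The estimator $\widehat\eta$ in (1) minimizes
$$\|\mathrm E_n\{(Y-\langle k,\eta\rangle)\phi\}\|^2+\lambda\|J\eta\|^2.$$

Unsubscripted norms are Hilbert space or operator norms, and $\|\cdot\|_2$ is the $L^2(P)$ norm. We write $(a\otimes b)c=\langle b,c\rangle a$. The constants in $\lesssim$ and $\asymp$ do not depend on $n$.

### 2.2 An index of overfitting

The perturbations of $\eta_0$ that the penalized criterion cannot detect form the ellipsoid
$$\mathcal E_n:=\{\eta:\|T\eta\|^2+\lambda\|J\eta\|^2\le1/n\}.$$
Define
$$r_n(x,z):=\sup_{\mathcal E_n}\,[x^T\beta+h(z)]^2,\qquad t_n:=\mathrm E\,r_n(X,Z),\qquad \delta_n:=\sup_{\mathcal E_n}\{|\beta|^2+\|h\|_2^2\}+\frac{1+t_n}{n}.$$
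We abbreviate $r_n(X,Z)$ to $r_n$. The index $t_n$ adds up the squared $L^2$ lengths of the axes of $\mathcal E_n$, while $\delta_n$ measures the longest one. So $t_n$ can be large when $\delta_n$ is small.

The mechanism is informally as follows. In many directions of $\mathcal E_n$, the sample version of $T$ is mostly noise. Call the rescaled noise $\Gamma$. Minimizing $\|a-\Gamma x\|^2+\|x\|^2$ over these directions leaves $\langle a,(I+\Gamma\Gamma^*)^{-1}a\rangle$. When there are many of them, $\Gamma\Gamma^*$ is close to
$$\Omega_n:=\mathrm E\{r_n\,\phi\otimes\phi\}.$$
For a residual $\rho$ with moments $a=\mathrm E\{\rho\phi\}$,
$$\langle a,(I+\Omega_n)^{-1}a\rangle=\max_{q\in\mathcal G}\big[2\mathrm E\{\rho q(V)\}-\mathrm E\{r_nq(V)^2\}-\|q\|^2\big].$$
The right side is a weighted kernel ridge regression on the instruments, with penalty $1/t_n$ after rescaling. Dikkala et al. (2020) and Bennett and Kallus (2023) build criteria of this kind deliberately, using a second tuning parameter.

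## 3 Asymptotic Analysis

**Assumption 3.1.** (i) The sample is i.i.d., $X$ is bounded, and $K$ is bounded and continuous. Moreover, $\mathrm E\{\varepsilon^2\mid Z,V\}\le C$ and $\sigma^2(V):=\mathrm E\{\varepsilon^2\mid V\}>0$. (ii) $P_{Z\mid V}\le CP_Z$ almost surely. (iii) $\mathcal H$ contains $h_0$ and is dense in $L^2(P_Z)$, and $T$ is injective.

Part (ii) bounds the joint density of $(Z,V)$ relative to the product of its marginals. Injectivity of $T$ is the identification condition of GL. The treatment may be correlated with $\varepsilon$.

**Assumption 3.2.** (i) $n\lambda=O(1)$. (ii) $1+r_n\asymp1+t_n$ almost surely, with nonrandom constants. (iii) $(1+t_n)^2\delta_n\to0$.

Parts (ii) and (iii) say that overfitting is spread over the support and over many directions. By Lemma B.1, they hold automatically when $\lambda\asymp1/n$. Section 5 verifies them for smaller penalties.

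We consider functionals $\langle g,\eta\rangle$ with $g=T^*q_0$ for some $q_0\in\mathcal G$. For the AME this is weaker than the source condition in GL. Define
$$f_n:=[T^*(I+\Omega_n)^{-1}T+\lambda J]^{-1}g,\qquad q_n:=(I+\Omega_n)^{-1}Tf_n. \tag{2}$$
Thus $q_n$ is the population instrument of penalized GMM with weighting operator $(I+\Omega_n)^{-1}$.

**Proposition 3.1.** *Let Assumptions 3.1 and 3.2 hold. Then $|\widehat\beta-\beta_0|+\|\widehat h-h_0\|_2=o_P(1)$, $\|q_n\|_2=O(1)$, and*
$$\sqrt n\,\langle g,\widehat\eta-\eta_0\rangle=\sqrt n\,\mathrm E_n\{q_n(V)\varepsilon\}+o_P(1).$$
*This remains true if $q_0$ is a deterministic sequence bounded in $\mathcal G$.*

The valid instruments for $g$ form the closed affine set
$$\mathcal Q:=\big\{q\in L^2(P_V):\mathrm E\{q-q_0\mid Z\}=0,\ \mathrm E\{(q-q_0)X\}=0\big\}.$$
Put $w_n(V):=\mathrm E\{r_n\mid V\}/t_n$. For a weight $w$, let
$$q^{(t)}:=\operatorname*{arg\,min}_{q\in\mathcal Q\cap\mathcal G}\big[\|q\|^2+t\,\mathrm E\{wq^2\}\big]\quad(t<\infty),\qquad q^{(\infty)}:=\operatorname*{arg\,min}_{q\in\mathcal Q}\mathrm E\{wq^2\}.$$

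**Assumption 3.3.** (i) $t_n\to t\in[0,\infty]$ and, if $t>0$, $w_n\to w$ in $L^2$. (ii) If $t=\infty$, then $q^{(\infty)}$ lies in the $L^2$ closure of $\mathcal Q\cap\mathcal G$.

Part (i) only names the limits, since it always holds along subsequences (Lemma B.1). Part (ii) holds, for instance, if $q^{(\infty)}\in\mathcal G$.

**Proposition 3.2.** *Let Assumptions 3.1–3.3 hold. Then $\|q_n-q^{(t)}\|_2\to0$, and*
$$\sqrt n\,\langle g,\widehat\eta-\eta_0\rangle\leadsto\mathcal N\big(0,\mathrm E\{\sigma^2(V)\,q^{(t)}(V)^2\}\big).$$

The instrument $q^{(0)}$ is the one in the influence function of GL. When $w=1$, $q^{(\infty)}$ is the instrument of the identity-weighted two-step sieve estimator of Ai and Chen (2007).

We call an estimator of $\langle g,\eta_0\rangle$ *efficient* if its asymptotic variance is $\inf_{\mathcal Q}\mathrm E\{\sigma^2q^2\}$. For the AME, the corresponding value is $\inf_{\mathcal Q}\operatorname{Var}\{h_0'(Z)+q(V)\varepsilon\}$. These are the semiparametric bounds of Ai and Chen (2012) and Severini and Tripathi (2012), written as infima over instruments.

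**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold with $t_n\to\infty$. Then $\langle g,\widehat\eta\rangle$ is efficient in each of the following cases.*

*(i) Assumption 3.3 holds and $w$ is proportional to $\sigma^2$.*

*(ii) There is an index $\Pi=\pi(V)$ such that:*
- *$(Z,\varepsilon)$ is independent of $V$ given $\Pi$;*
- *$\mathrm E\{a(\Pi)\mid Z\}=0$ implies $a(\Pi)=0$ for square-integrable $a$;*
- *the $L^2$ closure of $\mathcal Q\cap\mathcal G$ contains a function $q^*(\Pi)$.*

*In case (ii), $q_n\to q^*$ in $L^2$. If $g$ represents the AME, then $q^*$ also attains the AME bound.*

In case (ii), the index is never estimated and the errors may be heteroskedastic in $\Pi$. For the AME, the last requirement includes $\mathrm E\{q^*(\Pi)X\}=0$. This holds when $p=0$, or when $X$ is centered and independent of $\Pi$.

## 4 Bootstrap test for $\theta_0$

**Assumption 4.1.** A kernel $K^\circ$, with RKHS $\mathcal H^\circ$, satisfies Assumption 3.1. Every $h\in\mathcal H^\circ$ is differentiable, with $\sup|h'|\le C\|h\|$. Some $q_0\in\mathcal G$ satisfies $\mathrm E\{q_0X\}=0$ and $\mathrm E\{q_0h(Z)\}=\mathrm E\,h'(Z)$ for all $h\in\mathcal H^\circ$.

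One can take $K^\circ=K$ when $K$ is smooth. The last condition amounts to $\mathrm E\{q_0\mid Z\}=-f_Z'/f_Z$ with no boundary term. Since $q_0$ is bounded, $f_Z$ cannot then decrease to zero at a finite endpoint. For this reason, unlike GL, we do not assume that $Z$ has bounded support.

To keep the notation, suppose that the sample consists of two folds of size $n$.

1. Compute (1) on one fold, with kernel $K$ and penalty $\lambda$.
2. On the other fold, replace $Y_i$ by $X_i^T\widehat\beta+\widehat h(Z_i)$. Compute the AME estimator of GL from these outcomes, with kernel $K^\circ$ and penalty $1/n$.
3. Swap the folds, and let $\widetilde\theta$ be the average of the two results.

Let $\xi_i\ge0$ be i.i.d. and independent of the data, with $\mathrm E\xi=\operatorname{Var}\xi=1$ and $\mathrm E\xi^4<\infty$. The Bayesian bootstrap estimator $\widetilde\theta_b$ gives observation $i$ the weight $\xi_i/\overline\xi$ in all sample means, where $\overline\xi$ is the mean over its fold. Put
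$$\psi^{(t)}:=h_0'(Z)-\theta_0+q^{(t)}(V)\varepsilon.$$

**Proposition 4.1.** *Let Assumptions 3.1–3.3 and 4.1 hold.*

*(i) $\sqrt{2n}(\widetilde\theta-\theta_0)=\sqrt{2n}\,\mathrm E_{2n}\psi^{(t)}+o_P(1)$.*

*(ii) Under the joint law of the data and the weights,*
$$\sqrt{2n}(\widetilde\theta_b-\widetilde\theta)=\sqrt{2n}\,\mathrm E_{2n}\{(\xi-1)\psi^{(2t)}\}+\sqrt{2n}\,\mathrm E_{2n}\{(q^{(2t)}-q^{(t)})\varepsilon\}+o_P(1).$$

*(iii) The bootstrap is consistent if $t\in\{0,\infty\}$. If $0<t<\infty$, it is consistent if and only if $q^{(t)}=q^{(0)}$.*

*(iv) Under the conditions of Corollary 3.1(ii), Assumption 3.3 can be dropped, $\widetilde\theta$ is efficient, and the bootstrap is consistent.*

Because $\mathrm E\xi^2=2$, the bootstrap doubles the strength of the implicit first stage. This has no effect when $t$ is zero or infinite. In those regimes, the usual symmetric bootstrap test has the nominal asymptotic size and is consistent, provided $\operatorname{Var}\psi^{(t)}>0$.

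## 5 Implementation

Let $G$ be continuous and strictly increasing, and let $G(Z)$ have a density on $[0,1]$ bounded above and away from zero. Write $h=u\circ G$. Let $u_j$ be the coefficients of $u$ in the basis $c_0=1$, $c_j(a)=\sqrt2\cos(\pi ja)$. Assumption 3.1 is maintained.

### 5.1 Sobolev kernels

Let $\mathcal H=\{u\circ G:u\in H^s[0,1]\}$ for an integer $s\ge1$, with any norm equivalent to the Sobolev norm. Up to the transformation $G$, this is Example 1 of GL. As in Chen and Reiss (2011), we impose a link condition: for a positive nonincreasing sequence $(\tau_j)$,
$$\|T\eta\|^2\asymp|\beta|^2+\sum_j\tau_ju_j^2. \tag{3}$$
Let $N=N(\lambda)$ be the smallest positive integer with $\tau_N\le\lambda N^{2s}$.

The sample counterpart of $t_n$ is
$$\widehat t(\lambda):=n^{-1}\mathrm E_n\langle k,(\widehat T^*\widehat T+\lambda J)^{-1}k\rangle,\qquad\widehat T:=\mathrm E_n\{\phi\otimes k\}.$$
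When the $V_i$ are distinct, it equals $\operatorname{tr}(\boldsymbol H_\lambda\boldsymbol F^{-1})$. Here $\boldsymbol H_\lambda$ is the hat matrix of (1) and $\boldsymbol F=[\mathcal F_\mu(V_i-V_j)]$.

**Proposition 5.1.** *Let (3) hold and $n\lambda=O(1)$.*

*(i) We have $r_n\asymp t_n\asymp N^{1-2s}/(n\lambda)$. Assumption 3.2 holds if $t_n^3=o(N\wedge n)$.*

*(ii) Let $\ell_n\to\infty$ with $\ell_n^4=o(N(1/n))$. Let $\widehat\lambda$ be the largest element of $\{2^{-j}/n:j\ge0\}$ with $\widehat t(\lambda)\ge\ell_n$. With probability tending to one, $\widehat\lambda$ equals one of boundedly many deterministic sequences, each satisfying Assumption 3.2 with $t_n\asymp\ell_n$. Hence Corollary 3.1(ii) and Proposition 4.1(iv) apply to $\widehat\lambda$, held fixed across bootstrap draws.*

*(iii) Suppose that Assumption 3.2 holds, $\liminf t_n>0$, and $T^*$ is not injective. Then $\int_0^1(\widehat u')^2\to\infty$ in probability, where $\widehat h=\widehat u\circ G$.*

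If $\tau_j\asymp(1+j)^{-2\kappa}$ with $\kappa\ge1/2$, the third regime therefore contains all penalties with
$$n^{-(\kappa+s)/(\kappa+1/3)}\ll\lambda\ll n^{-(\kappa+s)/(\kappa+1/2)}. \tag{4}$$
The upper endpoint is the exact order of the transition. We do not claim that the lower endpoint is sharp. The choice $\ell_n=\log\log n$ works for both polynomial and exponential $(\tau_j)$.

Part (iii) shows that the gain cannot occur when $\widehat h'$ is uniformly consistent, as GL assume, at least if $G'$ is bounded away from zero.

### 5.2 Rough kernels

We now drop (3). Take
$$K(z,z')=\sum_j\nu_jc_j(G(z))c_j(G(z')),$$
where $1\ge\nu_0\ge\nu_1\ge\dots>0$ is summable. Put $R_M:=\sum_{j>M}\nu_j$. Let $M_n\le n$ be integers tending to infinity such that, for large $n$,
$$\|\mathrm E\{[X^T\beta+u(G(Z))]\phi\}\|^2\le\frac1n\ \text{ and }\int_0^1u^2\le1\quad\Longrightarrow\quad|\beta|+\sum_{j\le M_n}|u_j|\le\frac1{M_n}. \tag{5}$$

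**Proposition 5.2.** *(i) If the model is identified over $\mathbb R^p\times L^2(P_Z)$, a sequence satisfying (5) exists. For any such sequence, there are weights $\nu_j\gtrsim(1+j)^{-2}$ with*
$$R_{n^4}/R_{M_n}\to1,\qquad M_nR_{M_n}\to\infty. \tag{6}$$

*(ii) Let (5) and (6) hold, and let $n^{-2}\le\lambda\le n^{-1}$. Then $t_n\sim R_{M_n}/(n\lambda)$ and $w_n\to1$ in $L^2$. Assumption 3.2 holds if $t_n^3=o(M_nR_{M_n})$.*

The lower bound on $\nu_j$ ensures that $\mathcal H$ contains $u\circ G$ for every $u\in H^1$. Thus, for any $\mu$, some fixed continuous kernel reaches the third regime with $w=1$. Corollary 3.1(i) then gives efficiency under homoskedasticity and Assumption 3.3(ii).

One explicit choice works for every design satisfying the lower bound in (3) with $\tau_j=(1+j)^{-2\kappa}$ for some unknown $\kappa$. Take
$$\nu_j=\frac1{j\log j\,(\log\log j)^2}\ \text{ for large }j,\qquad\lambda=\frac1{n\log n}.$$
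Indeed, Cauchy–Schwarz gives (5) with $M_n=\lfloor n^{1/(2\kappa+4)}\rfloor$. Also $R_M\sim1/\log\log M$, so (6) holds and $t_n\sim\log n/\log\log n$.

## 6 An explicit design

We verify the assumptions in a design where the gain can be arbitrarily large. Let $G(z)=(2/\pi)\arctan e^z$, and let $(G(Z),W)$ have the positive bounded density
$$1+\sum_{j\ge1}\frac{c_j(a)c_j(w)}{4j^2}\qquad\text{on }[0,1]^2.$$
Let $\varepsilon$ be bounded and possibly correlated with $Z$, with $\mathrm E\{\varepsilon\mid W\}=0$ and $\mathrm E\{\varepsilon^2\mid W\}=\sigma^2>0$. Let $X$ be independent of $(Z,W,\varepsilon)$, with i.i.d. bounded, centered, nondegenerate coordinates. Take the Sobolev kernel with $s=2$, set $K^\circ=K$, and let $h_0\in\mathcal H$. Let $\mu$ be a product of standard Cauchy laws. Then $\mathcal G=\mathcal G_W\otimes\mathcal G_X$, where $\mathcal G_W=H^1[0,1]$ with an equivalent norm and $\mathcal G_X$ contains the constants.

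**The link condition.** Write $\phi=\phi_W\otimes\phi_X$, $\gamma_0=\mathrm E\phi_X$, and $\gamma_l=\mathrm E\{X_l\phi_X\}$. Then
$$T\eta=\mathrm E\{h(Z)\phi_W\}\otimes\gamma_0+\sum_l\beta_l\,\mathrm E\phi_W\otimes\gamma_l.$$
The $\gamma_l$ are linearly independent because $\mu$ has full support. Duality with $H^1$ gives $\|\mathrm E\{a(W)\phi_W\}\|^2\asymp\sum_j(1+j)^{-2}a_j^2$. Applying this to $a(W)=\mathrm E\{h(Z)\mid W\}$ proves (3) with $\kappa=3$.

**The efficient instrument.** Since $G'=\sin(\pi G)/\pi$, integration by parts gives
$$\mathrm E\,h'(Z)=-\int_0^1u(a)\cos(\pi a)\,da.$$
Hence Assumption 4.1 holds with $q^*(W)=-4\cos(\pi W)$, which belongs to $\mathcal G$. All coefficients of the joint density are nonzero, so Corollary 3.1(ii) applies with $\Pi=W$. By (4), $\widetilde\theta$ is efficient whenever $n^{-3/2}\ll\lambda\ll n^{-10/7}$.

**The usual instrument.** The function $q^*(W)\gamma_0(X)/\|\gamma_0\|^2$ lies in $\mathcal Q$, because $\mathrm E\gamma_0(X)=\|\gamma_0\|^2$ and $\mathrm Eq^*=0$. It also lies in $\mathcal G_W\otimes\gamma_0$, which is contained in the closure of the range of $T$. It is therefore $q^{(0)}$.

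By Lemma B.3, the estimator $\widehat\theta$ with $\lambda=1/n$ has influence function $\psi^{(0)}$. Its asymptotic variance exceeds the bound by
$$8\sigma^2(\chi^p-1),\qquad\chi:=\frac{\mathrm E\,\gamma(X_1)^2}{[\mathrm E\,\gamma(X_1)]^2},\qquad\gamma(x):=\mathrm E\,e^{-|x-X_1|}.$$
Unless $\gamma(X_1)$ is constant, this excess grows exponentially in $p$. It is unbounded even for $p=1$. Give $X_1$ an atom of mass $1/L$, and spread the remaining mass evenly over $L^2$ widely separated points. Then $\chi\asymp L$.

## 7 Conclusion

A one-step kernel estimator with a small enough penalty carries out a first stage implicitly. Its linear functionals then behave like those of weighted two-stage least squares, and the Bayesian bootstrap is valid.

Exact efficiency requires the conditions of Corollary 3.1, since the implicit weight does not adapt to general heteroskedasticity. We have not determined the limit of the in-sample average $\mathrm E_n\widehat h'(Z)$ below the threshold, nor verified Assumption 3.2 there for the Gaussian kernel. Our results are asymptotic and do not quantify the gain in small samples.

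## Appendix

We treat the original and bootstrap estimators together. Let $m:=\mathrm E\xi^2$, so that $m=1$ when $\xi\equiv1$ and $m=2$ for the bootstrap. Throughout, (2) is computed with $\Omega:=m\Omega_n$.

The weighted estimator minimizes
$$\|\mathrm E_n\{\xi(Y-\langle k,\eta\rangle)\phi\}\|^2+\overline\xi^{\,2}\lambda\|J\eta\|^2.$$
It exists and is unique with probability tending to one, because $\widehat T:=\mathrm E_n\{\xi\phi\otimes k\}$ converges to $T$ and $T^*T+J\ge cI$ (Lemma B.1).

Put $\bar t=1+t_n$, $\mathbb G_n=\sqrt n(\mathrm E_n-\mathrm E)$, and
$$S=\tfrac1n(T^*T+\lambda J)^{-1},\qquad\zeta=S^{1/2}k,\qquad U=\sqrt n\,TS^{1/2},\qquad D=\sqrt{n\lambda}\,JS^{1/2},$$
$$\Gamma=\mathbb G_n\{\xi\,\phi\otimes\zeta\},\qquad e=\mathbb G_n\{\xi\varepsilon\phi\}.$$
Then $U^*U+D^*D=I$ and $\|e\|=O_P(1)$. The set $\mathcal E_n$ is the image of the unit ball under $S^{1/2}$, so $r_n=\|\zeta\|^2$.

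### A Proofs of the main results

**Proof of Proposition 3.1.** We prove the expansion with leading term $\langle q_n,e\rangle=\sqrt n\,\mathrm E_n\{\xi q_n\varepsilon\}$.

*Step 1: size of the error.* Define
$$x=S^{-1/2}(\widehat\eta-\eta_0),\qquad b=e-(U+\Gamma)x.$$
Comparing the criterion at $\widehat\eta$ and at $\eta_0$ gives
$$\|b\|^2+\overline\xi^{\,2}n\lambda\|J\widehat\eta\|^2\le\|e\|^2+\overline\xi^{\,2}n\lambda\|J\eta_0\|^2=O_P(1). \tag{7}$$
Let $d_0=\sqrt{n\lambda}J\eta_0$ and $d=d_0+(\overline\xi^{\,2}-1)\sqrt{n\lambda}J\widehat\eta$. Then $\|d-d_0\|=O_P(n^{-1/2})$. The first-order condition is
$$(U+\Gamma)^*b=D^*(Dx+d). \tag{8}$$
Since $Dx+d=\overline\xi^{\,2}\sqrt{n\lambda}J\widehat\eta$, (7) and (8) imply $\|\Gamma^*b\|=O_P(1)$. Substituting $D^*D=I-U^*U$ into (8) gives
$$(I+U^*\Gamma)x=U^*e+\Gamma^*b-D^*d, \tag{9}$$
and the right side is $O_P(1)$.

Next,
$$(I-U^*\Gamma)(I+U^*\Gamma)=I-U^*(\Gamma U^*\Gamma).$$
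By Lemma B.2, $\|\Gamma U^*\Gamma\|=o_P(1)$ and $\|\Gamma\|=O_P(\bar t^{1/2})$. With probability tending to one, therefore,
$$\|y\|\le2(1+\|\Gamma\|)\,\|(I+U^*\Gamma)y\|\quad\text{for all }y. \tag{10}$$
Hence $\|x\|=O_P(\bar t^{1/2})$, and
$$|\widehat\beta-\beta_0|^2+\|\widehat h-h_0\|_2^2\le\delta_n\|x\|^2=o_P(1).$$

*Step 2: size of the instrument.* Write $q=q_n$ and $f=f_n$. By (2),
$$(I+\Omega)q=Tf,\qquad T^*q+\lambda Jf=g. \tag{11}$$
Let $\langle a,a'\rangle_n=\langle a,(I+\Omega)a'\rangle$. If $T^*q^\circ=g$, then
$$\langle q^\circ,q\rangle_n=\langle g,f\rangle=\|q\|_n^2+\lambda\|Jf\|^2.$$
It follows that
$$\|q^\circ\|_n^2=\|q^\circ-q\|_n^2+\|q\|_n^2+2\lambda\|Jf\|^2. \tag{12}$$
Take $q^\circ=q_0$. The left side is $O(\bar t)$, since $\|\Omega\|\le mt_n$. Assumption 3.2(ii) gives $\|q\|_n^2\ge\mathrm E\{(1+r_n)q^2\}\gtrsim\bar t\,\|q\|_2^2$.

Put $y=n^{-1/2}S^{-1/2}f$, so that $Uy=(I+\Omega)q$ and $Dy=\sqrt\lambda Jf$. Then $\|Uy\|^2\lesssim\bar t\,\|q\|_n^2$ and $\|y\|^2=\|Uy\|^2+\|Dy\|^2$. We obtain
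$$\|q\|_2\lesssim1,\qquad\|q\|+\|Dy\|\lesssim\bar t^{1/2},\qquad\|y\|\lesssim\bar t. \tag{13}$$

*Step 3: an exact expansion.* By (11), $\sqrt nS^{1/2}g=U^*q+D^*Dy$. Using the definition of $b$ and (8),
$$\begin{aligned}\sqrt n\langle g,\widehat\eta-\eta_0\rangle&=\langle q,e-b-\Gamma x\rangle+\langle(U+\Gamma)y,b\rangle-\langle Dy,d\rangle\\&=\langle q,e\rangle+\langle\Omega q,b\rangle-\langle q,\Gamma x\rangle+\langle\Gamma y,b\rangle-\langle Dy,d\rangle.\end{aligned}$$
Applying $\Gamma$ to (9) gives
$$\Gamma x=\Gamma\Gamma^*b+\Gamma U^*e-\Gamma U^*\Gamma x-\Gamma D^*d. \tag{14}$$
Therefore $\sqrt n\langle g,\widehat\eta-\eta_0\rangle-\langle q,e\rangle$ equals
$$\langle(\Omega-\Gamma\Gamma^*)q,b\rangle-\langle q,\Gamma U^*e\rangle+\langle\Gamma^*U\Gamma^*q,x\rangle+\langle q,\Gamma D^*d\rangle+\langle\Gamma y,b\rangle-\langle Dy,d\rangle.$$

The vectors $q$, $y$ and $D^*d_0$ are deterministic. Lemma B.2 and $\bar t/n\le\delta_n$ give
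$$\|\Gamma D^*d\|\le\|\Gamma D^*d_0\|+\|\Gamma\|\,\|d-d_0\|=O_P(\delta_n^{1/2}).$$
By the same lemma, (13) and Step 1, the first five terms are of respective stochastic orders
$$(\bar t\delta_n)^{1/2},\qquad\delta_n^{1/2},\qquad\bar t\delta_n^{1/2},\qquad(\bar t\delta_n)^{1/2},\qquad\bar t\delta_n^{1/2}.$$
All vanish by Assumption 3.2(iii).

For the last term, $\langle Dy,d-d_0\rangle=O_P((\bar t/n)^{1/2})=o_P(1)$. If $t_n>1$, then $|\langle Dy,d_0\rangle|\lesssim(n\lambda t_n)^{1/2}$. If $t_n\le1$, then
$$|\langle Dy,d_0\rangle|\lesssim\|D^*d_0\|=n\lambda\|S^{1/2}J\eta_0\|.$$
Both bounds tend to zero by Lemma B.1. ∎

**Proof of Proposition 3.2.** We show that $q_n\to q^{(mt)}$. By (11), (13) and Lemma B.1,
$$\|T^*q_n-g\|^2=\lambda\|Dy\|^2\lesssim\lambda\bar t\to0.$$
Since $\mathcal H$ is dense in $L^2(P_Z)$, every weak limit point of $q_n$, in $\mathcal G$ or in $L^2$, lies in $\mathcal Q$.

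Suppose that $t<\infty$. Then $q_n$ is bounded in $\mathcal G$. Uniformly on bounded subsets of $\mathcal G$,
$$\|q\|_n^2\to\|q\|^2+mt\,\mathrm E\{wq^2\}.$$
Weak lower semicontinuity and the definition of $q^{(mt)}$ give $\liminf\|q_n\|_n^2\ge\lim\|q^{(mt)}\|_n^2$. Taking $q^\circ=q^{(mt)}$ in (12) yields
$$\|q_n-q^{(mt)}\|\to0,\qquad\lambda\|Jf_n\|^2\to0. \tag{15}$$

Suppose that $t=\infty$, and write $q^*=q^{(\infty)}$. For large $n$, $w_n$ is bounded above and away from zero. Hence $w_nq^*\to wq^*$ in $L^2$. Moreover, $\mathrm E\{wqq^*\}=\mathrm E\{wq^{*2}\}$ for every $q\in\mathcal Q$. Use $q_n^2\ge2q_nq^*-q^{*2}$ along weakly convergent subsequences to get
$$\liminf\mathrm E\{w_nq_n^2\}\ge\mathrm E\{wq^{*2}\}.$$
Dividing (12) by $mt_n$ now shows that, for every $q^\circ\in\mathcal Q\cap\mathcal G$,
$$\limsup\mathrm E\{w_n(q_n-q^\circ)^2\}\le\mathrm E\{wq^{\circ2}\}-\mathrm E\{wq^{*2}\}.$$
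Letting $q^\circ\to q^*$ in $L^2$ proves that $q_n\to q^*$. In both cases, the normal limit follows from Proposition 3.1 and the central limit theorem. ∎

**Proof of Corollary 3.1.** Case (i) follows from the definition of $q^{(\infty)}$.

In case (ii), let $q\in\mathcal Q$. Conditional independence gives $\mathrm E\{\mathrm E[q-q^*\mid\Pi]\mid Z\}=0$, so $\mathrm E\{q\mid\Pi\}=q^*$. For any bounded nonnegative function $a$, therefore,
$$\mathrm E\{a(\Pi)q^2\}=\mathrm E\{a(\Pi)q^{*2}\}+\mathrm E\{a(\Pi)(q-q^*)^2\}.$$
By Lemma B.1(ii), every subsequence has a further subsequence along which $w_n$ converges to a function of $\Pi$. Along it, $q^{(\infty)}=q^*$ and Proposition 3.2 applies. Thus $q_n\to q^*$.

Since $\sigma^2$ is also a function of $\Pi$, $q^*$ is efficient. Finally, conditional independence gives
$$\operatorname{Var}\{h_0'+q\varepsilon\}=\operatorname{Var}\{h_0'+q^*\varepsilon\}+\mathrm E\{\sigma^2(q-q^*)^2\}.\qquad∎$$

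**Proof of Proposition 4.1.** Let $\widehat\eta$ be computed on fold 1. Apply Lemma B.3 on fold 2 with $\Delta_i=\langle k_i,\widehat\eta-\eta_0\rangle$. A variance bound conditional on fold 1, together with the consistency in Proposition 3.1, gives
$$\sqrt n\,\mathrm E_n\{\xi\Delta\phi\}=\sqrt n\,T(\widehat\eta-\eta_0)+o_P(1)\quad\text{in }\mathcal G.$$

Proposition 3.1 holds for every bounded sequence $q_0$. Hence the variables $\sqrt n\langle a,T(\widehat\eta-\eta_0)\rangle$ are asymptotically tight, uniformly over deterministic $a$ with $\|a\|\le1$. The instrument $\widehat q$ in Lemma B.3 is independent of fold 1. Conditioning on it yields
$$\sqrt n\langle\widehat q-q^{(0)},T(\widehat\eta-\eta_0)\rangle=O_P(\|\widehat q-q^{(0)}\|)=o_P(1).$$
Since $T^*q^{(0)}=g$, the proofs of Propositions 3.1 and 3.2 apply to the remaining term. Averaging over the two folds gives
$$\sqrt{2n}(\widetilde\theta_\xi-\theta_0)=\sqrt{2n}\,\mathrm E_{2n}\{\xi\psi^{(mt)}\}+o_P(1),$$
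where $\widetilde\theta_\xi$ is the weighted estimator. Taking $m=1$ and $m=2$ proves (i) and (ii).

Given almost every sample path, the first term in (ii) converges in law to $\mathcal N(0,\operatorname{Var}\psi^{(2t)})$. This is the conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Lemma 2.9.5). The second term depends only on the data, and it has a nondegenerate normal limit unless $q^{(2t)}=q^{(t)}$. So the bootstrap is consistent exactly when these instruments coincide.

They coincide if $t\in\{0,\infty\}$. For finite $t$, $q^{(t)}$ is the element $q$ of $\mathcal Q\cap\mathcal G$ satisfying
$$\langle q,a\rangle+t\,\mathrm E\{wqa\}=0\quad\text{for all }a\in\ker T^*.$$
If one $q$ satisfies this for two values of $t$, it satisfies it for all values. This proves (iii). Part (iv) follows from the subsequence argument in the proof of Corollary 3.1. ∎

### B Auxiliary lemmas

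**Lemma B.1.** *Let Assumption 3.1 hold and $\lambda\to0$.*

*(i) We have $T^*T+J\ge cI$ for some $c>0$. Also $\|n\lambda S\|=O(1)$, $n\lambda\langle\eta,S\eta\rangle\to0$ for each fixed $\eta$, and $n\lambda t_n\to0$. In particular, Assumption 3.2 holds if $\lambda\asymp1/n$.*

*(ii) If Assumption 3.2 holds and $\liminf t_n>0$, then $w_n-\mathrm E\{r_n(0,Z)\mid V\}/t_n\to0$ uniformly, and $(w_n)$ is relatively compact in $L^2$.*

*Proof.* (i) Injectivity on $\mathbb R^p\times\{0\}$ gives $|\beta|\lesssim\|T\eta\|+\|h\|$, which is the first claim. For $\lambda\le1$ it follows that $T^*T+\lambda J\ge(T^*T+c\lambda I)/2$. Hence
$$0\le n\lambda S\le2\lambda(T^*T+c\lambda I)^{-1}.$$
The right side is bounded, and it tends strongly to zero because $T$ is injective. Dominated convergence gives $n\lambda t_n\to0$.

If $\lambda\asymp1/n$, then $r_n$ is bounded. Applying the same convergence to the coordinate vectors of $\mathbb R^p$ and to $(0,K(\cdot,Z))$ gives $\delta_n\to0$.

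(ii) We have $|r_n(X,Z)^{1/2}-r_n(0,Z)^{1/2}|\le|X|\delta_n^{1/2}$, and $r_n/t_n$ is bounded. This proves the approximation. By Assumption 3.1(ii), conditional expectation from $L^2(P_Z)$ to $L^2(P_V)$ has a bounded integral kernel, so it is compact. ∎

**Lemma B.2.** *Under Assumptions 3.1 and 3.2, for deterministic $y$ and $q$,*
$$\mathrm E\|\Gamma\|_{HS}^2\lesssim t_n,\qquad\mathrm E\|\Gamma y\|^2\lesssim\delta_n\|y\|^2,\qquad\mathrm E\langle q,\Gamma U^*e\rangle^2\lesssim\delta_n\|q\|_2^2,$$
$$\mathrm E\|(\Gamma\Gamma^*-\Omega)q\|^2+\mathrm E\|\Gamma^*U\Gamma^*q\|^2\lesssim\bar t\delta_n\|q\|_2^2.$$
*Moreover, $\|\Gamma U^*e\|$, $\|\Gamma\Gamma^*-\Omega\|$ and $\|\Gamma U^*\Gamma\|$ are $O_P((\bar t\delta_n)^{1/2})$.*

*Proof.* The first bound follows from $\mathrm E\|\zeta\|^2=t_n$. Since $S^{1/2}y\in\|y\|\mathcal E_n$ and $X$ is bounded, Assumption 3.1(ii) gives
$$\mathrm E\{\langle\zeta,y\rangle^2\mid V\}\lesssim\delta_n\|y\|^2, \tag{16}$$
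even if $y$ is a function of $V$. This proves the second bound. It also shows that $L_{ij}:=\langle\zeta_i,U^*\phi_j\rangle$ satisfies
$$\mathrm E\{L_{ij}^2\mid V_i,V_j\}\lesssim\delta_n,\quad\text{including when }i=j. \tag{17}$$

For i.i.d. pairs $(a_i,b_i)$ and a bounded bilinear map $\circ$ into a Hilbert space,
$$\mathrm E\|\mathbb G_na\circ\mathbb G_nb-\mathrm E(a_1\circ b_1)\|^2\lesssim\mathrm E\|a_1\circ b_2\|^2+n^{-1}\mathrm E\|a_1\circ b_1\|^2. \tag{18}$$
To see this, expand the double sum. Centered products indexed by different unordered pairs $i\ne j$ are orthogonal, so they contribute at most $2\mathrm E\|a_1\circ b_2\|^2$. On the diagonal, centering adds three conditional expectations of an off-diagonal product, which Jensen's inequality controls. What remains is the variance of the sample mean of $a_i\circ b_i$.

Up to the factor $\xi_i\xi_j$, the products for $\langle q,\Gamma U^*e\rangle$, $\Gamma^*U\Gamma^*q$ and $\Gamma\Gamma^*q$ are
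$$q(V_i)L_{ij}\varepsilon_j,\qquad q(V_i)L_{ij}\zeta_j,\qquad q(V_i)\langle\zeta_i,\zeta_j\rangle\phi_j.$$
Use (17), $\mathrm E\{\varepsilon^2\mid Z,V\}\le C$ and $\|\zeta\|^2\lesssim\bar t$. The first two products have second moments $O(\delta_n\|q\|_2^2)$ and $O(\bar t\delta_n\|q\|_2^2)$, both on and off the diagonal. This also bounds their diagonal means.

By (16), the third product has off-diagonal second moment $O(\bar t\delta_n\|q\|_2^2)$. On the diagonal, with the factor $\xi_i^2$ included, it has mean $\Omega q$ and second moment $O(\bar t^2\|q\|_2^2)$. Since $\bar t/n\le\delta_n$, (18) gives the three bounds.

For the last assertion, sum over an orthonormal basis $(q_l)$ of $\mathcal G$ and use $\sum_l\|q_l\|_2^2=\mathrm E\|\phi\|^2=1$. ∎

**Lemma B.3.** *Let Assumption 4.1 hold. Let $\check\theta$ be the weighted AME estimator of GL with kernel $K^\circ$, penalty $1/n$, and outcomes $X_i^T\beta_0+h_0(Z_i)+\Delta_i$. Then*
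$$\sqrt n(\check\theta-\theta_0)=\sqrt n\,\mathrm E_n\{\xi[h_0'(Z)-\theta_0]\}+\langle\widehat q,\sqrt n\,\mathrm E_n\{\xi\Delta\phi\}\rangle+o_P(1),$$
*where $\|\widehat q-q^{(0)}\|=o_P(1)$. Both $\widehat q$ and the remainder depend only on $(Z_i,V_i,\xi_i)_{i\le n}$.*

*Proof.* Here all operators are formed with $K^\circ$ and $\lambda=1/n$. Let $k'$ represent the functional $\eta\mapsto h'(Z)$. Put
$$\widehat g=\mathrm E_n\{\xi k'\}/\overline\xi,\qquad\widehat U=(U+\Gamma)/\overline\xi,\qquad v=\sqrt nS^{1/2}\mathrm Ek'=U^*q_0.$$
By Lemma B.1 and dominated convergence, $t_n\to0$ and $\mathrm E\|S^{1/2}k'\|^2\to0$. Hence $\widehat U=U+o_P(1)$ and $\sqrt nS^{1/2}\widehat g=v+o_P(1)$. It follows that
$$\widehat y:=(\widehat U^*\widehat U+D^*D)^{-1}\sqrt nS^{1/2}\widehat g=v+o_P(1).$$
The normal equations give, with $\widehat q=\widehat U\widehat y/\overline\xi$,
$$\check\theta=\langle\widehat g,\eta_0\rangle-n^{-1/2}\langle D\widehat y,\eta_0\rangle+\langle\widehat q,\mathrm E_n\{\xi\Delta\phi\}\rangle.$$
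The pair $(Uv,Dv)$ is the pair $(q,\sqrt\lambda Jf)$ in (11) with $\Omega=0$. The argument leading to (15) therefore gives $Uv\to q^{(0)}$ and $Dv\to0$. ∎

### C Low level conditions

Write $\|u\|_0$ for the $L^2[0,1]$ norm. Minimizing a quadratic in $\cos^2(\pi ja)$ gives
$$c_j(a)^2+c_{2j}(a)^2\ge7/8\qquad(j\ge1). \tag{19}$$

**Proof of Proposition 5.1.** (i) As $\lambda\to0$, $N\to\infty$. Put $A^2=1/(n\lambda N^{2s})$ and take $\eta\in\mathcal E_n$. Since $\tau_j>\lambda(N-1)^{2s}$ for $j<N$,
$$|\beta|^2+\sum_{j<N}u_j^2\lesssim A^2,\qquad\|u\|_{H^s}\lesssim N^sA.$$
Also $\sum_{j\ge N}u_j^2\le(\pi N)^{-2}\|u'\|_0^2$. The interpolation inequality $\|u'\|_0\lesssim\|u\|_0^{1-1/s}\|u\|_{H^s}^{1/s}$ then gives
$$\|u\|_0\lesssim A+\|u\|_0^{1-1/s}A^{1/s}.$$
Thus $\|u\|_0\lesssim A$ and $\|u'\|_0\lesssim NA$, so that
$$\sup u^2\le\|u\|_0^2+2\|u\|_0\|u'\|_0\lesssim NA^2.$$

For the lower bound at a point $a$, take $\beta=0$ and $u=\sum_{N\le j<4N}c_j(a)c_j$. By (19), $u(a)=\|u\|_0^2\gtrsim N$. By (3),
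$$n(\|T\eta\|^2+\lambda\|h\|^2)\lesssim\|u\|_0^2/A^2.$$
Rescaling $\eta$ into $\mathcal E_n$ gives $r_n\gtrsim NA^2$. Hence $r_n\asymp t_n\asymp NA^2$ and $\delta_n\lesssim t_n/N+\bar t/n$, which proves (i).

(ii) Take $\xi\equiv1$. We have $\widehat t=\mathrm E_n\langle\zeta,\Lambda^{-1}\zeta\rangle$, where
$$\Lambda=(U+\Gamma)^*(U+\Gamma)+D^*D=(I+U^*\Gamma)^*(I+U^*\Gamma)+\Gamma^*(I-UU^*)\Gamma.$$
Under Assumption 3.2, (10) gives $\|\Lambda^{-1}\|=O_P(\bar t)$. Also $\|\Lambda-I\|_{HS}=O_P(\bar t)$. By (16),
$$\mathrm E\|\mathrm E_n\{\zeta\otimes\zeta\}\|_{HS}^2+\operatorname{Var}(\mathrm E_n\|\zeta\|^2)\lesssim\bar t\delta_n.$$
Consequently,
$$\widehat t-t_n=O_P(\bar t^{5/2}\delta_n^{1/2}). \tag{20}$$

Now regard $t_n=t(\lambda)$ as a function of the penalty. It is nonincreasing, with $t(1/n)\to0$ and $t(\lambda/2)\le2t(\lambda)$. Let $\lambda'<\lambda$ and $N'=N(\lambda')$. Either $N'=N$ or
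$$\lambda'(N'-1)^{2s}<\tau_{N'-1}\le\tau_N\le\lambda N^{2s}.$$
By (i), $t(\lambda')/t(\lambda)\gtrsim(\lambda/\lambda')^{1/(2s)}$ in both cases.

So only boundedly many grid points have $t(\lambda)\in[\ell_n/4,4\ell_n]$. They include one with $t(\lambda)\le\ell_n/2$ and one with $t(\lambda)\ge2\ell_n$. At all of them $\delta_n\lesssim\ell_n/N(1/n)$, since $N(1/n)\lesssim n$. Thus Assumption 3.2 holds, and (20) gives $\widehat t/t\to1$ in probability. Monotonicity of $\widehat t$ places $\widehat\lambda$ among these points with probability tending to one. A union bound transfers the expansions, whose leading terms coincide under Corollary 3.1(ii).

(iii) Let $\Delta\circ G=\widehat h-h_0$. Expand $\Delta$ in the cosine basis. Cauchy–Schwarz with the summable weights $(1+j)^{-3/2}$, followed by Hölder's inequality, gives
$$\|\Gamma x\|\le O_P(1)\big(|\widehat\beta-\beta_0|+\|\Delta\|_0^{1/4}\|\Delta\|_{H^1}^{3/4}\big).$$
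Fix $C$ and work on the event $\{\|\widehat u'\|_0\le C\}$. There $\Gamma x=o_P(1)$ by Proposition 3.1. By (14) and Lemma B.2, $\Omega b=o_P(1)$. Since $\|b\|=O_P(1)$ and $r_n\gtrsim1$, this implies $\|b\|_2=o_P(1)$.

The elements $\mathrm E\{a(V)\phi\}$, with $a\in L^2$, are dense in $\mathcal G$. Hence $\langle q,b\rangle=o_P(1)$ for every fixed $q\in\mathcal G$. For a nonzero $q\in\ker T^*$, it follows that
$$\langle q,e\rangle=\langle q,b+\Gamma x\rangle=o_P(1)$$
on the event. But $\langle q,e\rangle$ has a nondegenerate normal limit, so the probability of the event tends to zero. ∎

**Proof of Proposition 5.2.** (i) The sets of $(\beta,u)$ on the left of (5) are weakly compact and decrease to $\{0\}$. For each fixed $M$, the supremum of $|\beta|+\sum_{j\le M}|u_j|$ over them therefore tends to zero. Any sufficiently slowly increasing $M_n$ satisfies (5).

Given $(M_n)$, choose positive integers $a_i$ with $a_{i+1}\ge2a_i$, and with $a_{i+1}\ge n^4$ whenever $M_n\le a_i$. Let $\nu_j'=1$ for $j\le a_1$, and let $\nu'$ spread mass $i^{-2}$ evenly over the integers in $(a_i,a_{i+1}]$. Set $\nu_j=[\nu_j'+(1+j)^{-2}]/2$. If $a_{i-1}<M_n\le a_i$, then $R_{M_n}$ and $R_{n^4}$ are both asymptotic to $1/(2i)$, while $M_n\ge2^{i-2}$. This gives (6).

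(ii) Write $M=M_n$ and $R_M(a)=\sum_{j>M}\nu_jc_j(a)^2$. Monotonicity and summability give $\nu_j\lesssim1/j$. Every element of
$$\sqrt{n\lambda}\,\mathcal E_n=\{\eta:\|T\eta\|^2/\lambda+\|h\|^2\le1\}$$
satisfies the premise of (5). Splitting $u$ at frequency $M$ gives, with $a=G(Z)$,
$$\sqrt{n\lambda r_n}\le\sqrt{R_M(a)}+\frac CM,\qquad\delta_n\lesssim\frac1{n\lambda M}+\frac{\bar t}n.$$

For a lower bound, let $N=n^3$, $\beta=0$ and $u=\sum_{j>N}\nu_jc_j(a)c_j$. Then $u(a)=\|h\|^2=R_N(a)$ and $\|T\eta\|^2\lesssim\|u\|_0^2\le\nu_NR_N(a)$. Since $\nu_N/\lambda\to0$,
$$n\lambda r_n\ge(1-o(1))R_N(a)\quad\text{uniformly in }a.$$

We have $R_M(a)\le2R_M$. By (19) and (6),
$$2R_N(a)\ge\sum_{j>N}\nu_{2j}[c_j(a)^2+c_{2j}(a)^2]\gtrsim R_{2N+1}\sim R_M.$$
Thus $n\lambda r_n\asymp R_M$.

Finally, $c_j(a)^2-1=\cos(2\pi ja)$ for $j\ge1$. Hence
$$\int_0^1[R_M(a)-R_M]^2da\le\nu_MR_M=o(R_M^2),$$
and the same holds with $N$ in place of $M$. Therefore $n\lambda r_n/R_M$ is bounded and converges to one in probability. This gives $t_n\sim R_M/(n\lambda)$ and $w_n\to1$ in $L^2$. It also gives $\delta_n\lesssim\bar t/(MR_M)$, which proves the last claim. ∎
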